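\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\id{\mathrm{id}}
\DeclareMathOperator{\logit}{logit}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Long-term quantile treatment effects under rank similarity\\ and additive selection on the long-term outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trial that records only a short-term surrogate can be combined with a registry to estimate quantile treatment effects on a long-term outcome. Recent doubly robust methods assume that registry treatment is unrelated to the long-term potential outcomes given the surrogate and covariates. We allow the log odds of treatment to be an unknown function of the potential surrogate plus an unknown function of the long-term potential outcome, and assume instead that the two outcomes are jointly rank similar.
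Under randomization, positivity, surrogate relevance and a transport condition between the two populations, one surrogate can then suffice. The effects are identified if and only if the density of the registry controls is not log-bilinear up to a periodic term, a condition that involves observed data only.
With a scalar surrogate and no covariates, identification persists for generic smooth laws when the link function is also unknown. In that setting, with the logistic link, a common population, smoothness of order $\beta\ge1$ and a curvature condition, we estimate the effect curve uniformly at the rate $(\log n/n)^{\beta/(2\beta+1)}+m^{-1/2}$, where $n$ and $m$ are the registry and trial sizes. A minimax lower bound shows that neither term can be improved in general.
\end{abstract}

\section{Introduction}

A randomized trial often ends before the outcome that matters to patients can be observed, so it records a short-term surrogate instead. A disease registry may record both outcomes. However, physicians choose the treatments in a registry, and they choose partly on prognosis. The question is whether the trial can correct the resulting confounding of an outcome that it never observes.

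The usual answer assumes that all of this confounding passes through the surrogate and the covariates. This is the latent unconfoundedness condition of Athey et al.\ (2020), and it is implied by the missing-at-random condition of Kallus and Mao (2025); see also Chen and Ritzwoller (2023). Z.~Liu et al.\ (2026), whose paper is our starting point, and N.~Liu et al.\ (2026) use these conditions to estimate long-term quantile treatment effects (QTE).

The application in Z.~Liu et al.\ (2026) shows what is at stake. In a study of IgA nephropathy, the estimated benefit of hydroxychloroquine grows with the quantile of renal decline. The authors read this as stronger protection for the patients who would otherwise fare worst. That reading faces two difficulties. First, it presumes that treatment preserves the ranks of patients in some form. Second, physicians may know more about renal prognosis than six months of proteinuria reveals. In Section~\ref{sec:examples}, such knowledge produces the same pattern for a drug that has no effect on anyone.

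We show that an assumption of the first kind can remove the second difficulty. Suppose that treatment acts on the distribution of the two outcomes through an increasing map of each. The trial identifies the map for the surrogate. Selection that is additive on the log odds scale can distort the distribution of both outcomes, but it leaves the odds ratios between them equal in the two registry arms. The map for the long-term outcome must therefore be one that aligns these odds ratios. We determine exactly when there is only one such map, and how accurately it can be estimated.

Earlier work permits confounding of the long-term outcome at other prices. Imbens et al.\ (2025) use several short-term outcomes with a sequential structure and completeness conditions. Ghassami et al.\ (2022) tie the confounding of the long-term outcome to that of the short-term one, or use an additional instrument or proxy. Park and Sasaki (2024) and Obradovi\'c (2024) give bounds. Closest to our model are control outcome calibration (Tchetgen Tchetgen, 2014), which uses rank preservation, and single proxy control (Park et al., 2024). There, as in D'Haultf\oe uille (2010), the auxiliary variable is excluded from selection given the outcome. The additive selection model is due to Hirano et al.\ (2001), who identify it from a refreshment sample of the missing outcome. No such sample exists here. To our knowledge, no earlier result identifies the long-term effect from one surrogate when both outcomes enter selection through unknown and unrelated functions.

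Several of our tools are borrowed. Rank similarity is from Chernozhukov and Hansen (2005), and Vuong and Xu (2017) identify the map between potential outcomes with an instrument. The invariance of odds ratios under separable reweighting is classical (Holland and Wang, 1987). Groups of monotone maps are used for identification by D'Haultf\oe uille and F\'evrier (2015). The exceptional role of the normal law recalls Reiers\o l (1950), Schennach and Hu (2013) and Miao et al.\ (2016).

The paper has three main results. First, under the assumptions of Section~\ref{sec:prelim}, which allow arbitrary covariates and vector surrogates, we find the sharp identified set for the long-term map and a necessary and sufficient condition for identification of the QTE. Second, with a scalar surrogate and no covariates, we show that the logistic link is inessential for generic smooth laws. Third, in that setting and under further regularity conditions, we give a rate-optimal estimator whose error grows at most linearly with departures from additivity. Rank similarity is a substantive assumption, and the estimators cited above do not need it. Our model trades it for their restriction on confounding.

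Section~\ref{sec:prelim} states the assumptions, and Section~\ref{sec:ident} studies identification. Section~\ref{sec:est} treats estimation, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Let $T\in\{0,1\}$ be the treatment and $X\in\R^{d_x}$ the baseline covariates. The potential surrogates are $S(t)\in\R^d$ and the long-term potential outcomes are $Y(t)\in\R$, with $S=S(T)$ and $Y=Y(T)$. Let $G=1$ indicate the trial and $G=0$ the registry. We observe $(G,T,X,S,(1-G)Y)$. The target is
\[
\Delta_\tau=q^1_\tau-q^0_\tau,\qquad 0<\tau<1,
\]
where $q^t_\tau$ is the $\tau$-quantile of $H_t(y)=\Pr\{Y(t)\le y\mid G=1\}$.

Write $f_t(s,y\mid x)$ for the density of $(S,Y)$ jointly with the event $T=t$, given $X=x$ and $G=0$. A \emph{diffeomorphism} is a continuously differentiable bijection of $\R$ with positive derivative. A \emph{structure} is a joint law of $G$, $T$, $X$ and the four potential outcomes. A quantity is identified at a structure if all structures in the model with the same observed law give it the same value.

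\begin{assumption}[Randomization and positivity]\label{a:rand}
For $t=0,1$, $T\perp(S(t),Y(t))\mid X,G=1$, and $0<\Pr(T=1\mid X,G=1)<1$. The covariate laws in the two samples are mutually absolutely continuous. For each $x$ and $t$, $f_t(\cdot,\cdot\mid x)$ is positive and continuous, and $S$ has a positive density given $X=x$, $T=t$, $G=1$.
\end{assumption}

Outcomes supported on open intervals are covered after a known increasing transformation.

\begin{assumption}[Joint rank similarity]\label{a:rank}
There are diffeomorphisms $\varphi_x$, and maps $\kappa_x$ that act on each coordinate of $\R^d$ by a diffeomorphism, both measurable in $x$, such that
\[
(S(1),Y(1))\quad\text{and}\quad\bigl(\kappa_X(S(0)),\varphi_X(Y(0))\bigr)
\]
have the same conditional law given $(X,T,G)$.
\end{assumption}

Assumption~\ref{a:rank} holds under rank preservation, where the two vectors are equal. In that case $\varphi_x(y)-y$ is the effect on a patient with covariates $x$ whose untreated outcome would be $y$. The assumption also allows ranks to change in ways that leave their joint distribution intact. The maps $\kappa_x$ and $\varphi_x$ are unrelated, so treatment may affect the long-term outcome directly.

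\begin{assumption}[Population transport]\label{a:transport}
$G\perp Y(0)\mid S(0),X$.
\end{assumption}

This assumption compares the trial with the registry as a whole. It says nothing about how treatment is chosen within the registry.

\begin{assumption}[Additive selection]\label{a:add}
For unknown continuous functions $a_x$ and $b_x$,
\[
\logit\Pr\{T=1\mid S(0)=s,Y(0)=y,X=x,G=0\}=a_x(s)+b_x(y).
\]
\end{assumption}

Assumption~\ref{a:add} places no bound on the strength of confounding and no restriction on its direction. Under rank preservation, it covers logistic choice based on the sum of an arbitrary continuous short-term utility and an arbitrary continuous long-term utility, including selection on gains.

Z.~Liu et al.\ (2026) assume $G\perp Y(t)\mid S(t),X,T$. For $t=0$, and given randomization, this amounts to Assumption~\ref{a:transport} together with Assumption~\ref{a:add} for a constant $b_x$. Control outcome calibration corresponds to the opposite case of a constant $a_x$.

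\begin{assumption}[Relevance]\label{a:rel}
For each $x$ and all $y\ne y'$, the functions $f_0(\cdot,y\mid x)$ and $f_0(\cdot,y'\mid x)$ are not proportional.
\end{assumption}

In words, different long-term outcomes go with different surrogate distributions among registry controls. A strictly monotone likelihood ratio is sufficient.

The first three assumptions reduce the problem to finding $\varphi$. For a measurable family of diffeomorphisms $\tilde\varphi=(\tilde\varphi_x)$, define
\begin{align*}
f_1^{\tilde\varphi}(s,y\mid x)&=f_1\bigl(\kappa_x(s),\tilde\varphi_x(y)\mid x\bigr)\,\det\kappa_x'(s)\,\tilde\varphi_x'(y),\\
\mathcal L_{\tilde\varphi}(s,y\mid x)&=\log f_1^{\tilde\varphi}(s,y\mid x)-\log f_0(s,y\mid x).
\end{align*}

\begin{proposition}\label{p:reduce}
Let Assumptions~\ref{a:rand}--\ref{a:transport} hold.
\begin{enumerate}
\item[(i)] The trial identifies $\kappa_x$. The log odds of treatment given $(S(0),Y(0),X)$ in the registry equal $\mathcal L_\varphi$. If $F(y\mid s,x)$ is the conditional distribution function of $y$ under the density $f_0+f_1^\varphi$, then
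\begin{equation}\label{e:H}
H_0(y)=\E\bigl[F(y\mid S(0),X)\mid G=1\bigr],\qquad
H_1(y)=\E\bigl[F(\varphi_X^{-1}(y)\mid S(0),X)\mid G=1\bigr].
\end{equation}
\item[(ii)] For every $\tilde\varphi$ there is a rank-preserving structure that has the same observed law, satisfies Assumptions~\ref{a:rand}--\ref{a:transport}, and has long-term map $\tilde\varphi$.
\end{enumerate}
\end{proposition}

Part (ii) shows that rank similarity alone reveals nothing about $\varphi$. Some restriction on selection is necessary.

\section{Identification}\label{sec:ident}

\subsection{Matching odds ratios}

Fix $x$ and omit it. For each $y$, define two functions of $s$ by
\[
\ell_0(y)(s)=\log\frac{f_0(s,y)}{f_0(0,y)},\qquad
\ell_1(y)(s)=\log\frac{f_1(\kappa(s),y)}{f_1(\kappa(0),y)}.
\]
Both are identified. Their increments in $y$ are the log odds ratios between the surrogate and the long-term outcome in the two registry arms. By Proposition~\ref{p:reduce} and Assumption~\ref{a:add},
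\begin{equation}\label{e:match}
\ell_1(\varphi(y))=\ell_0(y)+A\qquad\text{for all }y,
\end{equation}
where $A(s)=a(s)-a(0)-\log\det\kappa'(s)+\log\det\kappa'(0)$. The function $b$ has dropped out.

Thus $\ell_0$ and $\ell_1$ trace two curves that are translates of each other, and $\varphi$ pairs their corresponding points. The pairing is ambiguous only when a curve can be translated onto itself. Accordingly, let
\[
\mathcal G_x=\{\text{diffeomorphisms }\gamma:\ \ell_0(\gamma(y))-\ell_0(y)\text{ does not depend on }y\}.
\]

\begin{theorem}[Identification of $\Delta_\tau$]\label{t:ident}
Let Assumptions~\ref{a:rand}--\ref{a:rel} hold.
\begin{enumerate}
\item[(i)] The sharp identified set for $\varphi$ consists of the measurable families $\tilde\varphi$ for which $\ell_1(\tilde\varphi_x(y))-\ell_0(y)$ does not depend on $y$, for almost every $x$. Equivalently, $\tilde\varphi_x=\varphi_x\circ\gamma_x$ with $\gamma_x\in\mathcal G_x$.
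\item[(ii)] For any $\tau\in(0,1)$, $\Delta_\tau$ is identified if and only if $\mathcal G_x=\{\id\}$ for almost every $x$. It is then given by \eqref{e:match} and \eqref{e:H}.
\item[(iii)] $\mathcal G_x\neq\{\id\}$ if and only if
\begin{equation}\label{e:exception}
\log f_0(s,y\mid x)=A_0(s)\lambda(y)+w(y)+\rho(s,\lambda(y))
\end{equation}
for a diffeomorphism $\lambda$ and continuous functions $A_0$, $w$ and $\rho$, where $\rho$ has period one in its second argument.
\end{enumerate}
\end{theorem}

Theorem~\ref{t:ident} gives a criterion that depends only on the distribution of the registry controls. When $\rho$ does not depend on its second argument, \eqref{e:exception} is the log-bilinear association model of Goodman (1979), with outcome scores that fill the real line. This includes the normal law. Periodic perturbations of that model are the only other exceptions.

\begin{corollary}\label{c:ident}
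Let Assumptions~\ref{a:rand}--\ref{a:rel} hold, and fix $x$.
\begin{enumerate}
\item[(i)] Suppose that for some $s,s'$ the function $y\mapsto\log\{f_0(s,y\mid x)/f_0(s',y\mid x)\}$ either has a unique maximizer, or is nonconstant with a finite limit at $+\infty$ or at $-\infty$. Then $\mathcal G_x=\{\id\}$.
\item[(ii)] Suppose that $Y=\mu(S)+U$ among registry controls with $X=x$. Here $\mu$ is continuous and onto $\R$, and $U$ is independent of $S$ with density $e^{\psi}$, where $\psi$ is twice continuously differentiable. Then $\mathcal G_x=\{\id\}$ if and only if $\psi''$ is neither constant nor periodic.
\end{enumerate}
\end{corollary}

Student, logistic and Gumbel errors therefore give identification, and normal errors do not.

\begin{remark}
The trial is essential. Suppose that $Y=S+U$ in both registry arms, with the same error law. Then $\kappa(s)=s+\delta$ and $\varphi(y)=y+\delta$ fit the registry under Assumption~\ref{a:add} for every $\delta$, whatever the error law may be.
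\end{remark}

\begin{remark}
The model can be refuted, because the two curves need not be translates. Rank similarity also makes the usual assumption refutable. If $b_x$ is constant, the quantile--quantile map from the law of $Y$ given $(S,T)=(s,0)$ to the law of $Y$ given $(S,T)=(\kappa_x(s),1)$ must equal $\varphi_x$ for almost every $s$.
\end{remark}

\subsection{Unknown link functions}

The logistic link makes the criterion explicit, but identification does not generally depend on it. In this subsection $S$ is scalar and there are no covariates. Let $\mathcal M$ be the model defined by Assumptions~\ref{a:rand}--\ref{a:transport} and
\begin{equation}\label{e:super}
\logit\Pr\{T=1\mid S(0)=s,Y(0)=y,G=0\}=\sum_{j=1}^r\Lambda_j\bigl(a_j(s)+b_j(y)\bigr).
\end{equation}
The finite number $r$ and the functions $\Lambda_j,a_j,b_j$ are all unknown. These functions, together with $f_0,f_1,\kappa,\varphi$, are infinitely differentiable. The case $r=1$ is additive selection with an unknown link. Larger $r$ allows interactions between the two outcomes.

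We describe genericity by a random perturbation, in the spirit of Hunt et al.\ (1992). For $i,j\ge0$, let $e_{ij}$ be a positive multiple of $s^iy^je^{-s^2-y^2}$ whose derivatives of order at most $i+j$ are bounded by $2^{-i-j}$. Fix a structure in $\mathcal M$, and let $p$ be its registry density of $(S(0),Y(0))$. For a bounded array $\theta$, put
\[
p_\theta\propto p\,\exp\Bigl(\sum_{i,j}\theta_{ij}e_{ij}\Bigr).
\]
Let $P_\theta\in\mathcal M$ be the rank-preserving structure with registry density $p_\theta$ and with the original selection probability, maps $\kappa$ and $\varphi$, and trial law of $(T,S(0))$.

\begin{theorem}[Generic identification]\label{t:generic}
Start from any structure in $\mathcal M$ and any $\varepsilon>0$. Let the $\theta_{ij}$ be independent and uniform on $[-\varepsilon,\varepsilon]$. With probability one, $\varphi$ and every $\Delta_\tau$ are identified in $\mathcal M$ at $P_\theta$.
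\end{theorem}

The proof counts derivatives, as in work on Hilbert's thirteenth problem (Vitushkin, 2004). Differentiability is what gives \eqref{e:super} its content: by Kolmogorov (1957), every continuous function on a compact rectangle has this form with five continuous terms. Theorem~\ref{t:generic} is qualitative, and we claim no estimation rate in $\mathcal M$.

\section{Estimation}\label{sec:est}

In this section $S$ is scalar, there are no covariates, and the two samples come from a common population, so that $G\perp(S(0),Y(0))$. We observe $n$ independent registry patients and, independently, $m$ independent patients in each trial arm.

\subsection{Odds-ratio matching estimator}

Choose a bounded function $\omega:[-1,1]\to\R^2$ with $\int\omega=0$; the interval is a normalization. Define the plane curves
\[
c_0(y)=\int_{-1}^1\omega(s)\log f_0(s,y)\,ds,\qquad
c_1(y)=\int_{-1}^1\omega(s)\log f_1(\kappa(s),y)\,ds,
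\]
and write $c_t=(c_{t1},c_{t2})$. By \eqref{e:match}, $c_1(\varphi(y))-c_0(y)$ is constant. On the graph of a strictly convex function, a chord is determined by its length and direction. Matching one chord of $c_0$ to a chord of $c_1$ therefore locates the translation.

Fix a smoothness $\beta\ge1$ and a window size $M\ge1$. Let $K$ be a Lipschitz kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\lfloor\beta\rfloor$. Set $h=(\log n/n)^{1/(2\beta+1)}$ and
\[
\tilde f_t(s,y)=\frac1{nh^2}\sum_{i=1}^n\mathbb I(T_i=t)K\Bigl(\frac{S_i-s}h\Bigr)K\Bigl(\frac{Y_i-y}h\Bigr),\qquad
\hat f_t=\max(\tilde f_t,1/n).
\]
Let $\hat F_t$ be the empirical distribution function of $S$ in trial arm $t$. Put $\hat\kappa=\hat F_1^{-1}\circ\hat F_0$, with $\hat F_1^{-1}(0)$ the smallest observation. Substituting $\hat f_t$ and $\hat\kappa$ gives $\hat c_t$. Finally, let $\hat R_t$ be the empirical version of $R_t(y)=\Pr(T=t,Y\le y\mid G=0)$.

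\begin{definition}[Matching estimator]\label{d:est}
Carry out the following minimizations on grids of mesh at most $1/n$, breaking ties by a fixed rule.
\begin{enumerate}
\item Let $(\hat z_-,\hat z_+)$ minimize $|\hat c_1(z_+)-\hat c_1(z_-)-\hat c_0(M)+\hat c_0(-M)|$ over $[-2M,2M]^2$.
\item For $|y|\le M$, let $\hat\varphi(y)$ minimize $|\hat c_{11}(z)-\hat c_{11}(\hat z_-)-\hat c_{01}(y)+\hat c_{01}(-M)|$ over $|z|\le2M$.
\item Let $\hat q_\tau$ minimize $|\hat R_0(y)+\hat R_1(\hat\varphi(y))-\tau|$ over $|y|\le M$.
\end{enumerate}
The estimator is $\hat\Delta_\tau=\hat\varphi(\hat q_\tau)-\hat q_\tau$.
\end{definition}

Neither selection function is estimated.

\subsection{Asymptotic properties}

Fix $L\ge1$ and a compact interval $\mathcal T\subset(0,1)$ of positive length. Let $k$ be the largest integer below $\beta$. The H\"older ball of order $\beta$ and radius $L$ contains the functions whose derivatives of order at most $k$ are bounded by $L$ and whose derivatives of order $k$ are $(\beta-k)$-H\"older with constant $L$.

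\begin{assumption}\label{a:reg}
For $t=0,1$,
\begin{itemize}
\item[\textbf{(A1)}] $f_t$ lies in the H\"older ball of order $\beta$ and radius $L$ on $\R^2$, $f_t\ge1/L$ on $[-3M,3M]^2$, and $\int f_t(s,y)\,ds\le L$ for all $y$.
\item[\textbf{(A2)}] $\kappa'$ and $\varphi'$ lie in $[1/L,L]$, and $|\kappa-\id|$ and $|\varphi-\id|$ are at most $M$.
\item[\textbf{(A3)}] $|q^0_\tau|\le M$ for $\tau\in\mathcal T$.
\item[\textbf{(A4)}] On $[-3M,3M]$, $c_{01}(y)-y/L$ is nondecreasing, and $c_{02}=\Gamma\circ c_{01}$ for a function $\Gamma$ such that $\Gamma(v)-v^2/(2L)$ is convex.
\end{itemize}
\end{assumption}

Conditions (A1)--(A3) are smoothness and boundedness requirements. Condition (A4) says that the odds-ratio curve bends, and so keeps the model away from the log-bilinear exception. It concerns only the registry controls, on a bounded window.

For $\nu\ge0$, let $\mathcal P(\nu)$ be the class of structures with a common population that satisfy Assumptions~\ref{a:rand}, \ref{a:rank} and \ref{a:reg}, and whose log odds of treatment are everywhere within $\nu$ of some continuous function $a(s)+b(y)$. Put
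\[
r_{n,m}=(\log n/n)^{\beta/(2\beta+1)}+m^{-1/2}.
\]

\begin{theorem}[Uniform rate]\label{t:upper}
There is a constant $C$, depending only on $\beta,L,M,\omega$ and $K$, such that for all $n\ge2$, $m\ge1$ and $\nu\ge0$,
\[
\sup_{P\in\mathcal P(\nu)}\E_P\sup_{\tau\in\mathcal T}|\hat\Delta_\tau-\Delta_\tau|\le C(r_{n,m}+\nu).
\]
\end{theorem}

The registry enters at the rate of a one-dimensional regression, although $f_t$ is bivariate. The reason is that $c_t$ averages over $s$, as do the partial means of Newey (1994). The trial enters at the parametric rate, which matters because it is usually the smaller sample. An omitted interaction of size $\nu$ adds an error of at most order $\nu$.

\begin{theorem}[Minimax lower bound]\label{t:lower}
Fix $\beta\ge1$ and $\mathcal T$. Take $\omega=(\tfrac{35}4\mathrm P_3,-\tfrac52\mathrm P_2)$, where $\mathrm P_j$ is the Legendre polynomial of degree $j$. Let $M$ be sufficiently large, and let $L$ be sufficiently large given $M$. Then there is $c>0$ such that, for all large $n$ and all $m\ge1$,
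\[
\inf_{\tilde\Delta}\sup_{P\in\mathcal P(0)}\E_P\sup_{\tau\in\mathcal T}|\tilde\Delta_\tau-\Delta_\tau|\ge c\,r_{n,m}.
\]
The infimum is over all estimators.
\end{theorem}

On these classes the matching estimator is rate optimal, including the logarithm. Under the assumption of Z.~Liu et al.\ (2026), root-$n$ estimation is possible. Leaving $b$ unknown thus has a cost in the registry, but the dependence on the trial size remains parametric.

\section{Examples}\label{sec:examples}

We first show how selection can imitate effect heterogeneity. Suppose that there are no covariates, that the two samples share a population, and that treatment has no effect on anyone. Half of the registry is treated. Let $S\sim\mathcal N(0,1)$ in both arms of both samples, so that the surrogate shows no imbalance. In the registry, let
\[
Y\mid S,T=0\sim\mathcal N(S,1),\qquad Y\mid S,T=1\sim\mathcal N(S/2-1,\,1/2).
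\]
Assumptions~\ref{a:rand}--\ref{a:rel} hold, with $b(y)=-y^2/2-2y$.

The identification formula of Z.~Liu et al.\ (2026) returns the laws $\mathcal N(0,2)$ and $\mathcal N(-1,3/4)$. It therefore returns the curve $-1-(\sqrt2-\sqrt3/2)z_\tau$, where $z_\tau$ is the standard normal quantile. This curve is about $-0.10$ at $\tau=0.05$, $-1$ at the median and $-1.90$ at $\tau=0.95$. It has the qualitative shape of their IgA nephropathy estimate. We do not claim that their data arose in this way.

In this example, $\ell_0(y)(s)$ and $\ell_1(y)(s)$ both equal $sy$ plus a function of $s$. By Theorem~\ref{t:ident}, the compatible maps are exactly the translations. Every compatible QTE curve is therefore flat. The absence of heterogeneity is identified even in this exceptional case, although the level of the effect is not. If the control-arm error is Student instead of normal, and selection still follows Assumption~\ref{a:add}, Corollary~\ref{c:ident} also identifies the level as zero.

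The simulation designs of Z.~Liu et al.\ (2026) give a second example. Their structural equations satisfy our assumptions with $\kappa_x(s)=s+1$ and $\varphi_x(y)=y+2$, and their outcome errors are additive. By Corollary~\ref{c:ident}, the QTE in all four Student designs is identified without assuming that $b_x$ is constant. In their Gaussian design it is not.

\section{Conclusion}\label{sec:concl}

Under joint rank similarity and the other conditions of Section~\ref{sec:prelim}, a short trial can correct additive selection on the long-term outcome itself. The information comes from odds ratios that such selection cannot alter. Identification fails exactly on the family \eqref{e:exception}, and Section~\ref{sec:est} gives the optimal rate in the covariate-free case.

The limits of these results matter in practice. Rank similarity may fail, and our rate requires curvature, so we do not expect the estimator to be useful near the normal law. We have not studied estimation with continuous covariates, data-driven choices of $\omega$ and $h$, confidence bands or finite-sample performance. These are the natural next steps.

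\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{p:reduce}}

(i) By randomization, trial arm $t$ gives the law of $S(t)$ given $X$ and $G=1$. Its marginal distribution functions are continuous and strictly increasing. By Assumption~\ref{a:rank}, each coordinate of $\kappa_x$ is the quantile--quantile map between the corresponding marginals, so $\kappa_x$ is identified.

In the registry, the density of $(S(0),Y(0))$ jointly with $T=0$ is $f_0$. Assumption~\ref{a:rank} with $T=1$ and a change of variables show that its density jointly with $T=1$ is $f_1^\varphi$. Bayes' rule gives the log odds $\mathcal L_\varphi$, and $F$ is the distribution function of $Y(0)$ given $(S(0),X)$ in the registry. Assumption~\ref{a:transport} gives the first formula in \eqref{e:H}. The second follows because $Y(1)$ and $\varphi_X(Y(0))$ have the same law in the trial.

(ii) Keep the law of $(G,X)$. In the registry, draw $(T,S,Y)$ from the observed law given $X$. Set $(S(0),Y(0))$ equal to $(S,Y)$ if $T=0$ and to $(\kappa_X^{-1}(S),\tilde\varphi_X^{-1}(Y))$ if $T=1$. In the trial, draw $T$ and $S(0)$ independently given $X$ from their original laws. Then draw $Y(0)$ from the new registry law given $(S(0),X)$. In both samples, set $(S(1),Y(1))=(\kappa_X(S(0)),\tilde\varphi_X(Y(0)))$. This structure reproduces the observed law and satisfies the three assumptions. \qed

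\subsection{Proof of Theorem~\ref{t:ident}}

(i) By Proposition~\ref{p:reduce}, $\tilde\varphi$ is compatible with the data and the model exactly when $\mathcal L_{\tilde\varphi}$ is additive for almost every $x$. By continuity, additivity almost everywhere in $(s,y)$ is additivity everywhere. It holds exactly when $\mathcal L_{\tilde\varphi}(s,y)-\mathcal L_{\tilde\varphi}(0,y)$ does not depend on $y$. This difference is
\[
\ell_1(\tilde\varphi(y))(s)-\ell_0(y)(s)+\log\det\kappa'(s)-\log\det\kappa'(0),
\]
which proves the first description. Write $\tilde\varphi=\varphi\circ\gamma$. By \eqref{e:match}, $\ell_1(\tilde\varphi(y))-\ell_0(y)=\ell_0(\gamma(y))-\ell_0(y)+A$, which proves the second.

We record a fact used below. The set $\mathcal G_x$ is a group, and $\ell_0$ is injective by Assumption~\ref{a:rel}. If $\gamma\in\mathcal G_x$ has a fixed point, then $\ell_0\circ\gamma-\ell_0$ vanishes there, hence everywhere, and so $\gamma=\id$. A nontrivial $\mathcal G_x$ therefore contains a map with $\gamma(y)>y$ for all $y$. Since this map has no fixed point, its iterates satisfy $\gamma^j(y)\to\pm\infty$ as $j\to\pm\infty$.

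(ii) Sufficiency follows from (i) and \eqref{e:H}. For necessity, consider the pairs $(x,\gamma)$ with $\gamma\in\mathcal G_x$ and $\gamma(0)>0$. They form a Borel subset of $\R^{d_x}\times C^1(\R)$, since the defining identity need only be checked at rational $(s,y)$. By the Jankov--von Neumann theorem, such a set has a universally measurable projection, on which it admits a universally measurable selection (Kechris, 1995, Theorem 18.1). Suppose that the projection has positive probability. After a change on a null set, we obtain a Borel family $\gamma_x\in\mathcal G_x$ with $\gamma_x>\id$ on the projection and $\gamma_x=\id$ elsewhere.

Let $\tilde F$ and $\tilde H_t$ belong to the structure with map $\varphi_x\circ\gamma_x$. Note that $f_1^{\varphi\circ\gamma}(s,y)=f_1^\varphi(s,\gamma(y))\gamma'(y)$. With probabilities computed in the original registry,
\begin{align*}
\tilde F(y\mid s,x)-F(y\mid s,x)&=\Pr\{T=1,\ y<Y(0)\le\gamma_x(y)\mid s,x\},\\
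\tilde F(\gamma_x^{-1}(y)\mid s,x)-F(y\mid s,x)&=-\Pr\{T=0,\ \gamma_x^{-1}(y)<Y(0)\le y\mid s,x\}.
\end{align*}
Both probabilities are positive when $\gamma_x>\id$. By \eqref{e:H}, $\tilde H_0>H_0$ and $\tilde H_1<H_1$ everywhere. These distribution functions are continuous and strictly increasing, so the new structure has a strictly larger $\Delta_\tau$ for every $\tau$.

(iii) If \eqref{e:exception} holds, then $\gamma=\lambda^{-1}(\lambda+1)$ is a nontrivial element of $\mathcal G_x$. Conversely, take $\gamma\in\mathcal G_x$ with $\gamma>\id$, and put $A_0=\ell_0\circ\gamma-\ell_0$. Choose a $C^1$ map $\lambda$ of $[0,\gamma(0)]$ onto $[0,1]$ with $\lambda'>0$ and $\lambda'(\gamma(0))\gamma'(0)=\lambda'(0)$. Extend it by $\lambda(\gamma^j(y))=\lambda(y)+j$. The result is a diffeomorphism with $\lambda\circ\gamma=\lambda+1$. Hence $\rho(s,z)=\ell_0(\lambda^{-1}(z))(s)-A_0(s)z$ has period one in $z$, and \eqref{e:exception} holds with $w(y)=\log f_0(0,y)$. \qed

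\subsection{Proof of Corollary~\ref{c:ident}}

Suppose that $\mathcal G_x$ is nontrivial, and take $\gamma\in\mathcal G_x$ with $\gamma>\id$.

(i) The given function $D$ satisfies $D(\gamma^j(y))=D(y)+j\alpha$ for some constant $\alpha$ and all integers $j$. Either hypothesis forces $\alpha=0$. A maximizer then cannot be unique, and a finite limit at either end makes $D$ constant. Both conclusions are contradictions.

(ii) Since $\mu$ is onto, $\psi(\gamma(y)-v)-\psi(y-v)$ is additive in $(v,y)\in\R^2$. Differentiating once in each variable gives
\begin{equation}\label{e:psi}
\psi''\bigl(z+\gamma(y)-y\bigr)\,\gamma'(y)=\psi''(z)\qquad\text{for all }z,y.
\end{equation}
Also $\psi''\not\equiv0$, because $e^\psi$ is integrable. If $\gamma-\id$ is constant, then \eqref{e:psi} makes $\psi''$ constant or periodic.

Otherwise $\gamma-\id$ takes an interval of values. The shifts that carry $\psi''$ to a positive multiple of itself form a group. This group contains an interval, so it is $\R$. The multiplier is continuous and multiplicative, and hence $\psi''(z)=Ce^{\eta z}$. If $\eta\neq0$, then \eqref{e:psi} says that $e^{\eta\gamma(y)}-e^{\eta y}$ is constant. Letting $\eta y\to-\infty$ shows that the constant is zero, so $\gamma=\id$, a contradiction. Thus $\psi''$ is constant.

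Conversely, if $\psi''(\cdot+\delta)=\psi''$ for some $\delta\ne0$, then $\psi(z+\delta)-\psi(z)$ is affine in $z$. Translation by $\delta$ then belongs to $\mathcal G_x$. \qed

\subsection{Proof of Theorem~\ref{t:generic}}

The series $u_\theta=\sum\theta_{ij}e_{ij}$ and each of its derivatives converge uniformly in $(s,y,\theta)$. Let $\pi$ be the selection probability, so that $f_0=(1-\pi)p_\theta$ and $f_1^\varphi=\pi p_\theta$. Suppose that another structure in $\mathcal M$ has the observed law of $P_\theta$ and has long-term map $\varphi\circ\gamma$ with $\gamma\ne\id$. By Proposition~\ref{p:reduce}, for some $r$ and some smooth $\Lambda_j,a_j,b_j$,
\begin{multline}\label{e:jet}
u_\theta(s,\gamma(y))-u_\theta(s,y)+\log(\pi p)(s,\gamma(y))+\log\gamma'(y)-\log\{(1-\pi)p\}(s,y)\\
-\sum_{j=1}^r\Lambda_j\bigl(a_j(s)+b_j(y)\bigr)=0 .
\end{multline}
It suffices to show that this has probability zero for each fixed $r$.

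Choose $y_0$ with $y_1=\gamma(y_0)\ne y_0$, and put $k=6r+1$. Take all partial derivatives of \eqref{e:jet} of order at most $k$ at $(0,y_0)$. This gives
\[
N=(k+1)(k+2)/2=18r^2+15r+3
\]
equations $E(\zeta,\theta)=0$. By the chain rule, the competing structure enters only through a vector $\zeta$ with the following components:
\begin{itemize}
\item the point $y_0$, and the derivatives of $\gamma$ of orders $0,\dots,k+1$ at $y_0$;
\item for each $j$, the derivatives of orders $1,\dots,k$ of $a_j$ at $0$ and of $b_j$ at $y_0$;
\item for each $j$, the derivatives of orders $0,\dots,k$ of $\Lambda_j$ at $a_j(0)+b_j(y_0)$.
\end{itemize}
The vector $\zeta$ lies in the open set $Z=\{y_1\ne y_0,\ \gamma'(y_0)>0\}$, and
\[
\dim Z=k+3+r(3k+1)=18r^2+10r+4<N.
\]

Let $\theta'$ be the block of coordinates with $i+j\le2k+1$, and fix the other coordinates. Then $E$ is smooth in $(\zeta,\theta')$ and affine in $\theta'$. We claim that its linear part is onto $\R^N$. The block $\theta'$ generates every function
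\[
u(s,y)=(y-y_1)^{k+1}Q(s,y)e^{-s^2-y^2},\qquad Q\text{ a polynomial of degree at most }k.
\]
All derivatives of $u(s,\gamma(y))$ of order at most $k$ vanish at $(0,y_0)$. The derivatives of $u(s,y)$ of those orders at $(0,y_0)$ can be prescribed freely, because the factor multiplying $Q$ is nonzero there. This proves the claim.

Consequently $\{(\zeta,\theta'):E=0\}$ is either empty or a smooth manifold of dimension $\dim Z+\dim\theta'-N<\dim\theta'$. Its projection to the $\theta'$ coordinates has Lebesgue measure zero.

Finally, $E$ is continuous on $Z$ times the compact cube of all arrays $\theta$. The set of $\theta$ for which some $\zeta$ solves $E=0$ is therefore $\sigma$-compact, and so Borel. By Fubini's theorem it has probability zero. Outside the union of these sets over $r$, $\varphi$ is identified, and \eqref{e:H} identifies every $\Delta_\tau$. \qed

\subsection{Proof of Theorem~\ref{t:upper}}

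Constants depend only on $\beta,L,M,\omega$ and $K$. The estimation error never exceeds $4M$, so we may assume that $n$ is large. Note that $\log n/n=h^{2\beta+1}$.

\emph{Step 1: the surrogate map.} Let $F_t$ be the trial distribution function of $S(t)$, and put $\eta=L\max_t\|\hat F_t-F_t\|_\infty$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\E\eta\le Cm^{-1/2}$. Hence $\Pr(\eta>1)\le Cm^{-1/2}$, and we work on the event $\eta\le1$.

The two populations agree, so (A1) gives $F_1'\ge6/L$ almost everywhere on $[-3M,3M]$. For $|s|\le1$ we have $|\kappa(s)|\le2M$ and $F_1(\kappa(s))=F_0(s)$. Therefore
\[
\hat F_1(\kappa(s)-\eta)<\hat F_0(s)<\hat F_1(\kappa(s)+\eta),
\]
and so $\sup_{|s|\le1}|\hat\kappa(s)-\kappa(s)|\le\eta$. In particular, $|\hat\kappa(s)|\le3M$.

\emph{Step 2: the curves.} Condition on the trial. The bias of $\tilde f_t$ is at most $Ch^\beta$. Its summands have bound and variance at most $Ch^{-2}$, and $\tilde f_t$ is Lipschitz with constant $Ch^{-3}\le Cn$. Apply Bernstein's inequality and a union bound on a grid of mesh $n^{-2}$. With probability at least $1-C/n$,
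\[
\sup_{[-3M,3M]^2}|\tilde f_t-f_t|\le C\{h^\beta+(\log n/nh^2)^{1/2}\}\le Ch^{\beta-1/2}.
\]
On this event the truncation in $\hat f_t$ is inactive on the square. Since $\beta\ge1$,
\[
\bigl|\log\hat f_t-\log f_t-(\tilde f_t-f_t)/f_t\bigr|\le Ch^{2\beta-1}\le Ch^\beta .
\]
Also $\log f_1$ is Lipschitz on the square. Thus, uniformly in $|y|\le2M$,
\[
\hat c_1(y)-c_1(y)=\int_{-1}^1\omega(s)\,\frac{\tilde f_1-f_1}{f_1}\bigl(\hat\kappa(s),y\bigr)\,ds+O(h^\beta+\eta).
\]

The integral has mean $O(h^\beta)$. Its random part is an average of $n$ independent terms. By (A2), the set $\{s\in[-1,1]:|\hat\kappa(s)-S_i|\le h\}$ has measure at most $2L(h+\eta)$. The $i$th term is therefore bounded by
\[
Ch^{-1}(1+\eta/h)\,\mathbb I(T_i=1,\ |Y_i-y|\le h),
\]
and by (A1) its variance is at most $Ch^{-1}(1+\eta/h)^2$. Bernstein's inequality on the same grid bounds the deviation from the mean, uniformly in $y$ and with probability at least $1-C/n$, by
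\[
C(1+\eta/h)(\log n/nh)^{1/2}=C(1+\eta/h)h^\beta\le C(h^\beta+\eta).
\]
The same argument with $\hat\kappa=\kappa=\id$ applies to $\hat c_0$. Hence, with conditional probability at least $1-C/n$,
\[
e:=\max_t\sup_{|y|\le2M}|\hat c_t(y)-c_t(y)|\le C(h^\beta+\eta).
\]

\emph{Step 3: the chord.} Put $\varepsilon=e+\nu+1/n$. Since $\int\omega=0$, Proposition~\ref{p:reduce} gives $c_1(\varphi(y))=c_0(y)+\bar A+O(\nu)$ for a fixed vector $\bar A$. For $|z|\le2M$ we have $|\varphi^{-1}(z)|\le3M$, and
\begin{equation}\label{e:approx}
\hat c_1(z)=c_0(\varphi^{-1}(z))+\bar A+O(\varepsilon).
\end{equation}
Both $c_0$ on $[-3M,3M]$ and $\varphi^{-1}$ are Lipschitz. The first criterion in Definition~\ref{d:est} is therefore $O(\varepsilon)$ at the grid point nearest to $(\varphi(-M),\varphi(M))$. It follows that $y_\pm=\varphi^{-1}(\hat z_\pm)$ satisfy
\begin{equation}\label{e:chord}
|c_0(y_+)-c_0(y_-)-c_0(M)+c_0(-M)|\le C_1\varepsilon .
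\end{equation}
We may assume that $C_1\varepsilon\le M/L$, since otherwise the error is trivially $O(\varepsilon)$.

Write $v_\pm=c_{01}(y_\pm)$ and $w_\pm=c_{01}(\pm M)$. By (A4) and \eqref{e:chord}, $w_+-w_-\ge2M/L$ and $v_+-v_-\ge M/L$. Let $\sigma(v,v')$ be the slope of the chord of $\Gamma$ over $[v,v']$. Then \eqref{e:chord} gives
\[
|\sigma(v_-,v_+)-\sigma(w_-,w_+)|\le C\varepsilon .
\]
By (A4), $\sigma(v,v')-(v+v')/(2L)$ is nondecreasing in each argument. If $|v_--w_-|>C_1\varepsilon$, then by \eqref{e:chord} the differences $v_+-w_+$ and $v_--w_-$ have the same sign. In that case the two slopes differ by at least $|v_--w_-|/(2L)$. In either case, $|v_--w_-|\le C\varepsilon$.

\emph{Step 4: the quantiles.} By \eqref{e:approx} and Step 3, the second criterion in Definition~\ref{d:est} equals $|c_{01}(\varphi^{-1}(z))-c_{01}(y)|+O(\varepsilon)$. It is $O(\varepsilon)$ at the grid point nearest to $\varphi(y)$. Conditions (A4) and (A2) now give $\sup_{|y|\le M}|\hat\varphi(y)-\varphi(y)|\le C\varepsilon$.

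With a common population, $H_0=R_0+R_1\circ\varphi$ and $q^1_\tau=\varphi(q^0_\tau)$. By (A1) and (A2), $R_1$ and $H_0$ are Lipschitz, and $H_0$ increases at rate at least $6/L$ on $[-M,M]$. Put $\xi=\max_t\|\hat R_t-R_t\|_\infty$, so that $\E\xi\le Cn^{-1/2}$. The third criterion equals $|H_0(y)-\tau|+O(\varepsilon+\xi)$. Using (A3), we obtain $|\hat q_\tau-q^0_\tau|\le C(\varepsilon+\xi)$, and hence
\[
\sup_{\tau\in\mathcal T}|\hat\Delta_\tau-\Delta_\tau|\le C(\varepsilon+\xi).
\]
Taking expectations, and bounding the error by $4M$ on the excluded events, completes the proof. \qed

\subsection{Proof of Theorem~\ref{t:lower}}

We use two testing bounds (Tsybakov, 2009, Theorems 2.2 and 2.5). Suppose that the targets under $P_0,\dots,P_J$ are pairwise at distance at least $2\delta$. Then every estimator errs by at least $\delta$ with probability at least $1/4$ under some $P_j$, provided that either $J=1$ and $\mathrm{KL}(P_1,P_0)\le1/2$, or $J\ge2$ and $\max_j\mathrm{KL}(P_j,P_0)\le(\log J)/16$.

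Each structure below is rank preserving and has a common population. It is specified by $f_0,f_1,\kappa$ and $\varphi$, and $(S(0),Y(0))$ has density $f_0+f_1^\varphi$ in both samples.

Let $g$ be the standard normal density, and let $g_U(z)\propto e^{-z^4/4}$ be a probability density. The base structure has $\kappa=\varphi=\id$ and
\[
f_0(s,y)=f_1(s,y)=\tfrac12g(s)g_U(y-s).
\]
Up to additive terms, $\log f_0=y^3s-\frac32y^2s^2+ys^3$. The chosen $\omega$ satisfies $\int\omega=\int s\,\omega=0$, $\int s^2\omega=(0,-2/3)$ and $\int s^3\omega=(1,0)$. Hence $c_0(y)=(y,y^2)$ plus a constant, and (A4) holds. All alternatives will share this $f_0$. Let $H$ be the distribution function of $Y$ in the base structure, and take $M$ so large that $H^{-1}(\mathcal T)\subset[-M+1,M-1]$.

\emph{The trial term.} Keep $f_0$ and $f_1$, and take $\kappa(s)=s+\delta$ and $\varphi(y)=y+\delta$ with $\delta=m^{-1/2}$. The log odds are $\log g(s+\delta)-\log g(s)$, so this structure lies in $\mathcal P(0)$ for large $L$. The registry law is unchanged. The surrogate densities in the two trial arms are $\{g(s)+g(s\pm\delta)\}/2$. By convexity, each has divergence at most $\delta^2/4$ from $g$, so the total divergence is at most $1/2$. The QTE is $\delta$ here and $0$ in the base structure. The minimax risk is therefore at least $m^{-1/2}/8$.

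\emph{The registry term.} Let $B$ be a smooth function supported in $[-1/2,1/2]$, with $0\le B\le1$ and $B(0)=1$. Fix a closed interval of positive length in the interior of $H^{-1}(\mathcal T)$. In it choose points $y_1,\dots,y_J$ at mutual distance at least $2h$, with $J\ge c/h$. For a small constant $\alpha>0$, set
\[
\gamma_j(y)=y+\alpha h^\beta B\Bigl(\frac{y-y_j}h\Bigr),\qquad
f_{1,j}(s,y)=\frac{g(s)\,g_U(\gamma_j(y)-s)}{2Z_j(s)},
\]
where $Z_j(s)=\int g_U(\gamma_j(y)-s)\,dy$. Take $\kappa=\id$ and $\varphi_j=\gamma_j^{-1}$. The log odds are $\log\varphi_j'(y)-\log Z_j(s)$, which is additive. The surrogate has density $g$ in every arm, so the trial law is that of the base structure.

Since $\beta\ge1$, we have $\gamma_j'\in[1/2,2]$ for small $\alpha$, and $\gamma_j-\id$ has bounded H\"older norm of order $\beta$. The function $Z_j-1$ and each of its derivatives are $O(\alpha h^{\beta+1})$, uniformly in $s$. Thus (A1) and (A2) hold for large $L$.

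The ratio $\sup_{|v|\le1}g_U'(z+v)^2/g_U(z)$ is bounded in $z$. Therefore, uniformly in $s$,
\[
\int\frac{\{g_U(\gamma_j(y)-s)/Z_j(s)-g_U(y-s)\}^2}{g_U(y-s)}\,dy\le C\alpha^2h^{2\beta+1}.
\]
The divergence of the whole sample from the base law is at most $C\alpha^2nh^{2\beta+1}=C\alpha^2\log n$. This is at most $(\log J)/16$ for small $\alpha$ and large $n$.

It remains to separate the targets. Under alternative $j$, the distribution function of $Y(1)$ is
\[
H_{1,j}(y)=R_0(\gamma_j(y))+\Pr\nolimits_j(T=1,Y\le y\mid G=0),
\]
which is uniformly within $C\alpha h^\beta$ of $H$. The density of $H$ is bounded below on compact sets. So (A3) holds, and $\tau_j=H_{1,j}(y_j)$ lies in $\mathcal T$, for large $n$.

Since $q^0_\tau=\gamma_j(q^1_\tau)$, the QTE under alternative $j$ is $-\alpha h^\beta B((q^1_\tau-y_j)/h)$. At $\tau_j$ it equals $-\alpha h^\beta$. Under any other alternative $i$, the $\tau_j$-quantile of $Y(1)$ is within $C\alpha h^\beta\le h$ of $y_j$, for small $\alpha$. It lies outside the bump at $y_i$, so the QTE at $\tau_j$ is zero, as it is in the base structure. The $J+1$ curves are thus pairwise at least $\alpha h^\beta$ apart, and the minimax risk is at least $\alpha h^\beta/8$.

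The larger of the two lower bounds is at least a constant multiple of $r_{n,m}$. \qed

\end{document}
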